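\documentclass[aps,pre,reprint]{revtex4-1}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\begin{document}
\title{Survival in purely competitive knock-out tournaments is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under the purely competitive dynamics of Veller and Rajpaul, an infinite population is repeatedly split into random pairs, and each pair leaves offspring of its winner's type. With three types and no mutations, the survivors can be read off from who beats whom. We ask how they are to be found when there are more types. Suppose that there are no mutations, that all types start equally frequent, and that the stronger type in a pair, as specified by a tournament, wins with probability $q$. The state after $t$ periods is then the distribution of the winner of a knock-out competition with $2^t$ random entrants. For a fixed tournament and $q$ close enough to $1/2$, a standard argument finds the survivors by linear programming. We show that if instead $q$ is fixed, at any rational value in $(1/2,1]$ with odd denominator (such as $2/3$ or $1$), then no algorithm can decide from the tournament whether the frequency of a given type tends to zero. We also construct a single game, with integer payoffs, no ties, and winning probabilities arbitrarily close to $1/2$, in which survival is undecidable as a function of the initial state.
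\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

One reason for attaching a dynamics to a game is to learn which strategies remain in use in the long run. For contests in which one side's gain is the other's loss, the continuous-time replicator dynamics gives a simple answer: the survivors are the strategies used in equilibrium \cite{akin}. If the game records only who beats whom, so that it is a \emph{tournament}, these strategies form the `bipartisan set' \cite{laffond,fisher}. This set can be found by linear programming, and it has been used to predict which competing species coexist \cite{allesina}.

Veller and Rajpaul \cite{veller} proposed a discrete-time, `purely competitive' dynamics for such contests, with a knock-out boxing competition as one of their motivating examples. They studied three types and found two possibilities in the absence of mutations. Either one type beats both others and takes over, or the three take turns in making up almost all of the population. They left open what happens when the stronger member of a pair wins with certainty.

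Our concern is the rule that replaces this dichotomy when there are more types. Given a table of who beats whom, which styles of boxer keep a non-vanishing chance of winning ever larger competitions? We shall show that no computable rule gives the answer. This is so when the stronger boxer always wins, and also when he wins with any fixed rational probability above $1/2$ whose denominator is odd.

The map in question has been studied under other names. It is a Volterra quadratic stochastic operator, and describing the limit points of its orbits is a central problem of that theory \cite{ganikhodzhaev,survey}. Such a map has a Lyapunov function and no periodic orbits other than fixed points \cite{survey}, although its time averages can diverge \cite{zakharevich}. In social choice it describes the `random perfect voting tree', whose winner may beat only a small fraction of the candidates \cite{fischer,long}. We know of no earlier study of whether its survivors can be computed.

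The closest undecidability results concern the continuous-time replicator dynamics. Andrade, Frongillo and Piliouras \cite{andrade} showed that it simulates a universal Turing machine on an invariant submanifold of a general matrix game. In discrete time they obtained only computations of bounded length. Hirota \cite{hirota} has constructed a game with integer payoffs in which the basin of the equilibrium has noncomputable probability. Those constructions are free to choose numerical payoffs. In our main result the game is symmetric and zero-sum, time is discrete, all contests between different types have the same odds, and the initial state is uniform. The only thing we may choose is the direction of each contest.

Several of our tools are borrowed. The piecewise linear description of orbits near a heteroclinic cycle is classical \cite{gaunersdorfer}. So is computation by piecewise linear flows and networks \cite{asarin,siegelmann}, and so is the device of undoing an auxiliary signal once it has been used \cite{bennett}. The work lies in overcoming two obstacles. The effect of one type on another fixes the reverse effect, whereas a computation needs signals that travel one way. And a tournament has no ties, so that no interaction can be switched off.

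Sec.~\ref{sec:model} describes the model, and Sec.~\ref{sec:weak} treats the easy case of weak selection. Sec.~\ref{sec:game} builds a single game that simulates a universal machine. Sec.~\ref{sec:tour} turns this game into tournaments and proves the main result, Thm.~\ref{thm:main}. Sec.~\ref{sec:conc} concludes.

\section{The model}\label{sec:model}

\subsection{Description of model}

We use the model of Ref.~\cite{veller} with $n$ types. The population is infinite, every agent is paired in every period, and there are no mutations. Given positive payoffs $u_{ij}$ and an exponent $\theta\in(0,\infty]$, parents of types $i\neq j$ have offspring of type $i$ with probability $\tilde u_{ij}=u_{ij}^\theta/(u_{ij}^\theta+u_{ji}^\theta)$. Put $g_{ij}=2\tilde u_{ij}$ and $g_{ii}=1$. The state $\mathbf p_t$, which lies in the unit simplex $\Delta^n$, then obeys
\begin{equation}
p_{i,t+1}=p_{it}\,(\mathbf G\mathbf p_t)_i,\qquad g_{ij}+g_{ji}=2. \label{update}
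\end{equation}
We refer to $\mathbf G$ as the game. Type $i$ \emph{beats} type $j$ if $g_{ij}>1$, and distinct types \emph{tie} if $g_{ij}=1$.

\begin{mydef}
Type $i$ \emph{survives} if $\limsup_{t\to\infty}p_{it}>0$.
\end{mydef}

A tournament $\mathcal T$ specifies, for each pair of distinct types, which beats the other. Together with a number $q\in(1/2,1]$, it defines the game in which $g_{ij}=2q$ whenever $i$ beats $j$.

\begin{mydef}
$S_q(\mathcal T)$ is the set of types that survive in this game when $\mathbf p_0$ is uniform.
\end{mydef}

For example, if the stronger type in each pair receives payoff $2$ and the weaker receives $1$, then $q=2^\theta/(2^\theta+1)$. This has odd denominator for every positive integer $\theta$, and equals $1$ for $\theta=\infty$.

\subsection{Possible interpretations}

Fill a balanced knock-out bracket with $2^t$ entrants whose types are independent with distribution $\mathbf p_0$. The two halves of the bracket are independent, so by induction the champion is of type $i$ with probability $p_{it}$. Thus $S_q(\mathcal T)$ consists of the types whose chance of winning does not vanish as the bracket grows.

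The set $S_q(\mathcal T)$ is nonempty and does not depend on how the types are labeled. It is therefore a `tournament solution' in the sense of social choice \cite{brandt}.

Finally, \eqref{update} is the linear form of the multiplicative weights learning rule \cite{arora}, with a fixed step size, played against itself in the zero-sum game with payoffs $g_{ij}-1$.

\section{The case of weak selection}\label{sec:weak}

Let $\mathbf A$ be the skew-symmetric matrix with $A_{ij}=1$ when $i$ beats $j$ in $\mathcal T$. There is a unique $\mathbf p^*\in\Delta^n$ with $\mathbf A\mathbf p^*\le\mathbf 0$, and $(\mathbf A\mathbf p^*)_i<0$ exactly when $p_i^*=0$ \cite{laffond,fisher}. The support of $\mathbf p^*$ is the bipartisan set. The following consequence of the usual regret bound \cite{arora} is included for contrast.

\begin{thm}\label{thm:weak}
For each $\mathcal T$ there is a $q_0>1/2$ such that $S_q(\mathcal T)$ is the bipartisan set whenever $1/2<q<q_0$.
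\end{thm}

\begin{proof}
Let $\beta=2q-1\le1/2$, and let $\bar{\mathbf p}_t$ be the average of the first $t$ states. Since $w-w^2\le\ln(1+w)\le w$ for $|w|\le1/2$,
\[
\beta(\mathbf A\bar{\mathbf p}_t)_i-\beta^2\le\frac1t\ln\frac{p_{it}}{p_{i0}}\le\beta(\mathbf A\bar{\mathbf p}_t)_i .
\]
By the first inequality, each limit point $\bar{\mathbf p}$ of the averages has $(\mathbf A\bar{\mathbf p})_i\le\beta$ for all $i$. By compactness, all such points are close to $\mathbf p^*$ when $\beta$ is small. Types in the support of $\mathbf p^*$ then survive, and the second inequality shows that the others die out.
\end{proof}

Here $q_0$ depends on the tournament. From now on we fix the strength of selection first.

\section{The case of a fixed game}\label{sec:game}

In this section all $g_{ij}$ are positive, and $\|\cdot\|$ is the maximum norm. For a rational number $w$, let $\nu(w)$ be the exponent of $2$ in $w$, with $\nu(0)=\infty$. The rationals with any prescribed finite value of $\nu$ are dense in $\mathbb R$.

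\begin{mydef}
A game is \emph{admissible} if, for all $i\ne j$, the entry $g_{ij}$ is rational and $\nu(g_{ij})\ge1$.
\end{mydef}

If $g_{ij}$ meets this condition, then so does $g_{ji}$. An admissible game has no ties. These are the games that we shall be able to imitate by tournaments.

The plan is as follows. We first build a game whose types take turns in a fixed order, for ever longer times. We then add optional types, each of which may or may not take a brief turn at one point of that order. The lengths of these brief turns will carry out a computation.

\subsection{Stage-to-stage dynamics near the pure states}

Call $L_{it}=-\ln p_{it}$ the \emph{depth} of type $i$, and put $M_{ij}=\ln g_{ij}$. While nearly all agents are of type $j$, the depth of type $i$ falls by about $M_{ij}$ per period. This suggests an idealized motion.

\begin{mydef}
Let $j_0,\dots,j_{h+1}$ be types, each beating the one before. A \emph{procession} with this itinerary is a continuous path $\ell$ in $\mathbb R^n$, with times $0=T_0<\dots<T_h$, such that:
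\begin{itemize}
\item on $[T_{k-1},T_k]$, the \emph{reign} of $j_k$, we have $\dot\ell_i=-M_{ij_k}$ for all $i$;
\item at $T_k$, the \emph{hand-over} from $j_k$ to $j_{k+1}$, the coordinates of these two types vanish and all others are positive.
\end{itemize}
The \emph{margin} is the least of these positive coordinates over all hand-overs.
\end{mydef}

True orbits follow processions with an error that does not depend on the lengths of the reigns.

\begin{lem}\label{lem:shadow}
For a game without ties, there are constants $B\ge4$, $C$ and $H$ with the following property. Let $\ell$ be a procession with at most $n$ reigns and margin at least $H$, and suppose $\|\mathbf L_0-\ell(0)\|\le B$. Then there is an integer $t_1\ge1$, with $|t_1-T_h|\le C$, such that
\[
\|\mathbf L_t-\ell(\min\{t,T_h\})\|\le C\qquad(0\le t\le t_1),
\]
and both types in the last hand-over have depth at most $B$ at time $t_1$.
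\end{lem}

\begin{proof}
Consider first one hand-over, from $i$ to $j$ at time $T$, on an interval $[t',t'']\ni T$ with integer endpoints. We claim that for each $b$ there are $C_b$ and $H_b$ such that, if $\|\mathbf L_{t'}-\ell(t')\|\le b$ and all coordinates of $\ell$ other than $i,j$ stay above $H_b$, then $\|\mathbf L_t-\ell(t)\|\le C_b$ throughout. The constants $C_1,\dots,C_4$ below depend only on $\mathbf G$ and $b$.

Suppose that the bound holds at all times in $[t',t)$. Let $\eta_\tau=1-p_{i\tau}-p_{j\tau}$ and $\alpha=g_{ji}-1>0$. As there are no ties, the other coordinates of $\ell$ have nonzero slope on both sides of $T$. Summing geometric series gives
\[
\sum_{t'\le\tau<t}\eta_\tau\le C_1\exp(C_b-H_b).
\]
Once $C_b$ is fixed, we choose $H_b$ to make this at most $\alpha/6$. Then
\[
(\mathbf G\mathbf p_\tau)_j-(\mathbf G\mathbf p_\tau)_i\ge\alpha(1-\eta_\tau)-2\eta_\tau\ge\alpha/2,
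\]
so $p_j/p_i$ grows by a factor of at least $1+\alpha/4$ per period.

Let $\hat t$ be the first time in $[t',t)$ at which $p_j\ge p_i$, with $\hat t=t$ if there is none. The sum of $p_j$ over $[t',\hat t)$ and the sum of $p_i$ over $[\hat t,t)$ are at most $C_2$. The functions $\ln(\mathbf G\mathbf p)_k$ are Lipschitz on $\Delta^n$. Hence, on $[t',t]$, the orbit is within $C_3$ of the path that starts at $\ell(t')$ and changes velocity at $\hat t$ instead of $T$.

At time $\hat t$, coordinate $j$ of that path is $M_{ji}(T-\hat t)$. Now $L_{j\hat t}\ge0$, and $L_{j\hat t}\le\ln3$ if $\hat t<t$. It follows that $|\hat t-\min\{T,t\}|\le C_4$. The bound therefore holds at $t$ with $C_b=C_3+2C_4\bar M$, where $\bar M=\max|M_{kl}|$. The claim follows by induction.

For the lemma, prolong $\ell$ by letting $j_{h+1}$ reign for a time $H/(2\bar M)$. Cut the path at the midpoints of the original reigns, rounding the cuts and the endpoint to integers. Each piece contains one hand-over, and the other coordinates are at least $H/2-\bar M$ on it. If $H$ is large, we may apply the claim to these pieces in turn, since there are at most $n+1$ of them.

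On the last piece, take $t=t''$ and $t_1=\hat t$. For large $H$, the bound $|\hat t-T|\le C_4$ puts $t_1$ strictly inside the piece. So $1\le p_j/p_i\le2/g$ at time $t_1$, where $g=\min g_{kl}$. We may thus take $B=\max\{4,\ln(6/g)\}$, a choice that does not depend on the other constants.
\end{proof}

\subsection{Existence of stable processions}

\begin{mydef}
Fix a cyclic order of the types and three consecutive types $i,j,k$ in it. Let $\Sigma=\{\ell:\ell_i=\ell_j=0\}$, and call $\ell_k$ the \emph{size} of $\ell\in\Sigma$. The game is a \emph{clock of rate $\Gamma$} if there is a cone $\mathcal C\subset\Sigma$, consisting of the positive multiples of a nonempty compact set of vectors of size $1$, with the following property. Each vector of $\mathcal C$ starts a procession that runs once around the cyclic order (a \emph{lap}) and ends in the interior of $\mathcal C$ in $\Sigma$, with its size multiplied by more than $\Gamma$.
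\end{mydef}

For a given itinerary, the positions at the hand-overs are linear in the starting vector and continuous in $\mathbf G$. All the requirements on these positions are strict. By compactness, a clock remains a clock when its entries are changed slightly.

\begin{lem}\label{lem:clock}
Consider a game on the types $a_1,b_1,\dots,a_r,b_r$, called the core, in which each type beats every earlier one, except possibly when both are $a$'s. Let $\Gamma>1$ and $\eta>0$. By adding types, one can obtain a clock of rate $\Gamma$ in which the core types reign consecutively, in the given order, in the middle of each lap. The new off-diagonal entries can be taken rational, within $\eta$ of $1$, and with $\nu\ge1$.
\end{lem}

\begin{proof}
Since clocks persist under perturbation, we may use real entries and ties, and adjust the new entries at the end.

\emph{A ring.} The added types are the integers modulo a large $J$. Put
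\begin{align*}
M_{i+1,i}&=e_1,& M_{i,i+1}&=-c_1,\\
M_{i,i+2}&=e_2,& M_{i+2,i}&=-c_2,
\end{align*}
and let all other pairs in the ring tie. Here $c_k=-\ln(2-\exp e_k)>e_k$. Take $e_1>0$ small, and take $e_2<e_1$ so close to $e_1$ that $c_2>e_1$. With $\rho=c_2/e_1$ and $\rho'=c_1/e_1$, we have $1<\rho<\rho'$.

At the hand-over from $i-1$ to $i$, use linear coordinates $\tau_{i-J+3},\dots,\tau_i$, defined by
\begin{gather*}
\ell_{i+1}=e_1\tau_i,\qquad \ell_{i-2}=c_1\tau_{i-1},\\
\ell_j=c_1\tau_{j+1}-e_2\tau_{j+2}\quad(i-J+2\le j\le i-3).
\end{gather*}
Consider the cone in which the $\tau_j$ are positive and $\rho\le\tau_{j+1}/\tau_j\le\rho'$. Since $e_2\rho'<c_1$, the displayed depths are positive there, and $\ell_{i-2}$ stays positive while $i$ reigns for a time $\tau_i$. Type $i+1$ then takes over. The same formulae hold at the new hand-over, with
\[
e_1\tau_{i+1}=c_2\tau_i+c_1\tau_{i-J+3}-e_2\tau_{i-J+4}.
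\]
Hence $\rho<\tau_{i+1}/\tau_i<\rho+\rho'\rho^{3-J}$, and the upper bound is below $\rho'$ for large $J$. After $J$ reigns, every ratio is strictly between $\rho$ and $\rho'$. The ring is thus a clock of rate $\rho^J$. We start its laps at the hand-over from $-1$ to $0$.

\emph{Inserting the core.} The core will reign between the ring types $1$ and $2$. For a core type $j$ and a ring type $i$, put
\[
M_{ji}=M_{1i}+M_{2i}+\varepsilon\,\delta_{i0}D^*_j,
\]
with $\varepsilon>0$ and $\mathbf D^*$ to be chosen. The quantity $D_j=\ell_1+\ell_2-\ell_j$ changes by $\varepsilon\tau_0D_j^*$ in the reign of $0$, and is constant in all other reigns of ring types. Also $M_{j1}=M_{2j}=e_1$.

List the types $1,a_1,b_1,\dots,a_r,b_r,2$ as $j_0,\dots,j_{2r+1}$. For $1\le l\le2r$, let $\sigma_l=1$ if $j_l$ is a $b$, and let $\sigma_l=\sigma$ if it is an $a$. For $1\le k\le2r+1$, define
\[
\lambda^k_i=\begin{cases}\phantom{-}\sum_{k\le l<i}M_{j_ij_l}\sigma_l,& i\ge k,\\[2pt]
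-\sum_{i<l<k}M_{j_ij_l}\sigma_l,& i<k.\end{cases}
\]
Then $\lambda_i^{k+1}=\lambda_i^k-M_{j_ij_k}\sigma_k$ and $\lambda^k_{k-1}=\lambda^k_k=0$. All other $\lambda_i^k$ are positive if $\sigma>0$ is small. Indeed, a term contributes positively unless $j_i$ and $j_l$ are both $a$'s, and in that case the sum also includes the $b$ adjacent to $j_i$. So the vectors $\lambda^k$ are the hand-overs of a procession of the listed types.

Put $D^*_{j_i}=\lambda^1_{2r+1}-\lambda^1_i$. During the reign of $1$ we have $\ell_j=\ell_2-D_j$. If $\mathbf D=\mathbf D^*$, that reign therefore ends at $\lambda^1$, and the procession just described follows, provided the other ring types are deep enough. By continuity, there are $\kappa,C_0>0$ such that any $\mathbf D$ within $\kappa$ of $\mathbf D^*$ gives the same itinerary, in which the core reigns for a total time of at most $C_0$ and leaves $\|\mathbf D\|\le C_0$. These constants involve only the listed types, so they do not depend on $J$ or $\varepsilon$.

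Choose $J$ large, with $\rho^J>\max\{\Gamma,C_0/\kappa\}$. Let $\mathcal C$ consist of the vectors whose ring coordinates lie in the ring's cone and which satisfy $\|\mathbf D\|\le\varepsilon\kappa\tau_0$. After the reign of $0$, the vector $\mathbf D/(\varepsilon\tau_0)$ is within $\kappa$ of $\mathbf D^*$. At every hand-over of the ring except that from $1$ to $2$, the sum $\ell_1+\ell_2$ is at least a fixed positive multiple of $\tau_0$. For small $\varepsilon$, the core depths are therefore positive at those hand-overs.

So the core reigns in the required place and order, and changes the ring coordinates by $O(\varepsilon\tau_0)$. At the end of the lap, $\|\mathbf D\|\le C_0\varepsilon\tau_0<\varepsilon\kappa\rho^J\tau_0$. For small $\varepsilon$, the lap ends in the interior of $\mathcal C$, with its size multiplied by more than $\rho^J$.
\end{proof}

\subsection{Optional types}

To each core pair $a_k,b_k$ we now attach an optional type $s_k$. Its \emph{lead} is
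\[
D_k=\ell_{a_k}+\ell_{b_k}-\ell_{s_k}.
\]
We shall arrange that
\begin{align}
g_{s_kj}&=g_{a_kj}\,g_{b_kj}&&\text{for every clock type }j,\label{prod}\\
g_{s_ls_k}&=\gamma_{lk}\,g_{a_ls_k}\,g_{b_ls_k}&&\text{for }l\ne k.\label{couple}
\end{align}
By \eqref{prod}, the leads are constant while a clock type reigns. By \eqref{couple}, $D_l$ changes at rate $\ln\gamma_{lk}$ while $s_k$ reigns. The next lemma shows that $\gamma_{lk}$ and $\gamma_{kl}$ can be chosen independently, apart from a parity condition. This is what allows signals to travel one way.

\begin{lem}\label{lem:couple}
For each $\eta>0$ there is a $\delta>0$ with the following property. Let $\alpha_1,\dots,\alpha_r\in(0,\delta)$ be rationals with $\nu(\alpha_k)=0$. Let $\gamma_{lk}$, for $l\ne k$, be rationals within $\delta$ of $1$. Suppose that, for each pair, one of $\nu(\gamma_{lk})$ and $\nu(\gamma_{kl})$ is $-1$ and the other is nonnegative. Then, for any $\Gamma>1$, there is an admissible game, with all entries within $\eta$ of $1$, that consists of a clock as in Lemma~\ref{lem:clock} together with types $s_1,\dots,s_r$, and that satisfies $g_{b_ka_k}=1+\alpha_k$, \eqref{prod} and \eqref{couple}.
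\end{lem}

\begin{proof}
For a pair $l>k$, set $g_{a_la_k}=\chi$ and $g_{a_lb_k}=g_{b_la_k}=g_{b_lb_k}=\psi>1$. Write $P=2-(2-\psi)^2$ and $Q=2-\psi^2$. Then \eqref{prod} gives
\begin{align*}
g_{a_ls_k}g_{b_ls_k}&=[2-(2-\chi)(2-\psi)]\,P,\\
g_{a_ks_l}g_{b_ks_l}&=(2-\chi\psi)\,Q.
\end{align*}
Under \eqref{couple}, the requirement $g_{s_ls_k}+g_{s_ks_l}=2$ is linear in $\chi$, with solution
\begin{equation}
\chi=2\,\frac{1-\gamma_{lk}P(\psi-1)-\gamma_{kl}Q}{\gamma_{lk}P(2-\psi)-\gamma_{kl}Q\psi}.\label{chi}
\end{equation}
When $\gamma_{lk}=\gamma_{kl}=1$ and $\psi=1+w$, the denominator is $2w(1+w^2)\neq0$, and $\chi=1-w/(1+w^2)$.

Fix two rational values of $\psi$ slightly above $1$, one with $\nu(\psi)=2$ and one with $\nu(\psi)=1$. Then choose $\delta$ so small that $\chi$ is defined and close to $1$ for both. Use the first value if $\nu(\gamma_{lk})=-1$, and the second if $\nu(\gamma_{kl})=-1$.

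In either case $\nu(P)=\nu(Q)=1$. So one of $\gamma_{lk}P$ and $\gamma_{kl}Q$ has $\nu=0$, and the other has $\nu\ge1$. The numerator of the fraction in \eqref{chi} therefore has $\nu\ge1$. By the choice of $\psi$, one term of the denominator has $\nu=1$ and the other has $\nu\ge3$. Hence $\nu(\chi)\ge1$, and the core is admissible.

Complete the core to a clock by Lemma~\ref{lem:clock}, and define the remaining entries by \eqref{prod} and \eqref{couple}. Both formulae give $\nu\ge1$. All entries are within $\eta$ of $1$ if $\delta$ is small and the entries of the clock were taken close enough to $1$.
\end{proof}

For such a game, write $e_k=\ln(1+\alpha_k)$ and $c_k=-\ln(1-\alpha_k)$. Consider the following updates of the leads, performed for $k=1,\dots,r$ in turn:
\begin{equation}
\begin{gathered}
y_k=\max\{D_k,0\}/e_k,\\
D_k\to D_k+(c_k-e_k)y_k,\\
D_l\to D_l+y_k\ln\gamma_{lk}\quad(l\ne k).
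\end{gathered}\label{leads}
\end{equation}

\begin{lem}\label{lem:lap}
There is a $\kappa>0$, depending only on the game, with the following property. Suppose that the clock coordinates of $\ell$ lie in $\mathcal C$ and have size $\Omega$, and that $\|\mathbf D\|\le\kappa\Omega$. Suppose also that, in \eqref{leads}, each $|D_k|$ is at least $\beta>0$ when its turn comes. Then $\ell$ starts a procession of margin at least $\min\{\kappa\Omega,\beta\}$. It is a lap of the clock, with $s_k$ inserted between $a_k$ and $b_k$ exactly when $y_k>0$, and it changes the leads according to \eqref{leads}. Every vector of $\Sigma$ within $\kappa\Omega$ of its final clock coordinates lies in $\mathcal C$ and has size above $\Gamma\Omega$.
\end{lem}

\begin{proof}
By \eqref{prod}, $M_{s_ka_k}=M_{b_ks_k}=e_k$ and $M_{a_ks_k}=-c_k$. While $a_k$ reigns, $\ell_{s_k}=\ell_{b_k}-D_k$, and both depths fall at rate $e_k$.

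If $D_k<0$, then $b_k$ reaches depth zero first, and $\ell_{s_k}=|D_k|$ at that moment. If $D_k>0$, then $s_k$ arrives first, when $\ell_{b_k}=D_k$. It reigns for a time $y_k$, after which $b_k$ takes over with $\ell_{a_k}=c_ky_k\ge\beta$. This gives \eqref{leads}.

The inserted reigns last a time $O(\|\mathbf D\|)$, so they change the clock coordinates at all hand-overs by $O(\|\mathbf D\|)$. In an undisturbed lap, the nonzero depths at hand-overs are at least a fixed positive multiple of $\Omega$. So is $\ell_{a_k}+\ell_{b_k}$, except at the hand-over from $a_k$ to $b_k$. For small $\kappa$, every depth not dealt with in the previous paragraph is therefore at least $\kappa\Omega$ wherever it is required to be positive. The last assertion follows by compactness from the definition of a clock.
\end{proof}

\subsection{A network that counts}

We next show that updates of this kind can compute, even in the presence of growing errors.

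\begin{mydef}
A \emph{network} on the units $1,\dots,d$ is a real $d\times d$ matrix $\mathbf W$. A \emph{sweep} acts on $\mathbf z\in\mathbb R^d$ as follows. For $k=1,\dots,d$ in turn, unit $k$ takes the current value of $z_k$ as its \emph{reading}, emits $y_k=\max\{z_k,0\}$, and adds $W_{lk}y_k$ to every $z_l$, including $z_k$. The result is $\Phi(\mathbf z)$. A \emph{run of tolerance $E$} is a sequence with $\|\mathbf z^{m+1}-\Phi(\mathbf z^m)\|\le E2^m$ for $m\ge0$. Sweep $m$ of the run is the sweep applied to $\mathbf z^m$.
\end{mydef}

Call $\mathbf W$ a \emph{copy} of $\mathbf W^*$ if $|W_{lk}-W^*_{lk}|\le|W^*_{lk}|/100$ for all $l,k$, equal diagonal entries remain equal, and equal or opposite off-diagonal entries remain so.

Let $R_x$ be the set enumerated by the Turing machine with number $x$. A counter machine has finitely many counters holding nonnegative integers, and instructions that increment a counter, or test it for zero and decrement it if it is positive. Such machines can simulate Turing machines \cite{minsky}. So there is a counter machine which, started with $x$ in one counter and $0$ in the others, runs forever and executes a marked instruction exactly $|R_x|$ times.

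\begin{lem}\label{lem:net}
There is a network $\mathbf W^*$, with diagonal entries at least $1$ and a distinguished unit $o$, with the following property. For each copy $\mathbf W$, there are a number $K>16$ and vectors $\boldsymbol\zeta(x)$, computable from $\mathbf W$ and $x$, such that for all $E,\lambda\ge1$, every run of tolerance $E$ from
\[
\mathbf z^0=\Lambda\boldsymbol\zeta(x),\qquad\Lambda=200\lambda EK^{2x+4},
\]
satisfies:
\begin{itemize}
\item[(a)] $\|\mathbf z^m\|\le C'\Lambda K^m$, where $C'$ depends only on $\mathbf W$;
\item[(b)] every reading in sweep $m$ has absolute value at least $\lambda4^m$;
\item[(c)] the reading of $o$ is positive in exactly $|R_x|$ sweeps.
\end{itemize}
\end{lem}

\begin{proof}
\emph{The machine.} We first make every counter move by $\pm1$ at every step. Double the stored values, and spread each instruction over four steps. A counter is kept, incremented or decremented by the patterns ${+}{-}{+}{-}$, ${+}{-}{+}{+}$ and ${+}{-}{-}{-}$ respectively. Zero tests are made after the second step, and the first step of the marked instruction is marked. Add two further counters, the \emph{pacemakers}, which start at $0$ and $1$ and exchange values at every step.

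Let $N_i^m\ge0$ be the value of counter $i$ before step $m$. The control state determines the directions of all moves. Together with the set of ordinary counters that have just reached zero, it determines the next state. Every counter falls at least $\lfloor m/4\rfloor$ times in the first $m$ steps.

Build a Boolean circuit of NOR gates, each with at most $f\ge1$ inputs. The circuit receives the binary code of the state, and one bit for each ordinary counter saying whether it has just reached zero. It computes whether the state is marked (gate $o$), the code of the next state, and two complementary bits for each counter, `up' and `down', which give its next move. By inserting double negations, we may order the gates so that each follows its inputs and the gates for the next code come last. We may also assume that these last gates take only earlier gates as inputs, and feed nothing within the circuit.

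\emph{The network.} Counter $i$ receives a register $U_i$ and two flags $F_i,F_i'$. The units are ordered as follows: all $F_i$, all $U_i$, all $F_i'$, and then the gates. Let $K_*=250f$. The diagonal entries of $\mathbf W^*$ are $K_*^2-1$ for registers and $1$ for all other units. The other nonzero entries are:
\begin{itemize}
\item $-3K_*^2$ from $F_i$ to $U_i$, and $3K_*^2$ from $F_i'$ to $U_i$;
\item $1$ from the `up' gate of counter $i$, and $-1$ from its `down' gate, to both $F_i$ and $F_i'$;
\item $1$ from each pacemaker register to every gate;
\item $-3$ to each gate from every gate or ordinary register that supplies one of its inputs;
\item $-3K_*$ to each gate that uses a bit of the state code, from the gate that computes that bit of the next code.
\end{itemize}
Connections of the last kind point backward in the order, so they affect the following sweep. In a copy, define $K>0$ so that the diagonal entry of a register is $K^2-1$. Every entry is then within $3\%$ of the listed value with $K$ in place of $K_*$.

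Put $v_m=\Lambda K^m$. The intended value of register $i$ is
\begin{equation}
\bar z_i^m=v_mK^{1-N_i^m}\ge\Lambda K^{-2x-2}4^m.\label{ideal}
\end{equation}
It is unchanged when the counter rises, and is multiplied by $K^2$ when the counter falls. The inequality follows from this, since $N_i^0\le2x+1$ and $K^{1/2}\ge4$.

In $\mathbf z^0$, give each register its intended value. Give the flags of counter $i$ the value $v_{-1}$ or $-v_{-1}$, according as its first move is up or down. Give each gate the value $-3v_0$ times the number of its state-code inputs that equal $1$. This defines $\boldsymbol\zeta(x)$.

\emph{The simulation.} We prove by induction that in sweep $m$:
\begin{itemize}
\item[(i)] register $i$ starts within $10\%$ of $\bar z_i^m$;
\item[(ii)] both flags of counter $i$ have readings in $[0.7,1.3]v_{m-1}$ if it rises at step $m$, and in $[-1.3,-0.7]v_{m-1}$ if it falls;
\item[(iii)] a gate has its reading in $[0.8,1.2]v_m$ if its Boolean value at step $m$ is $1$, and in $[-4f,-1]v_m$ otherwise.
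\end{itemize}
Statements (i) and (ii) hold for $m=0$. Suppose that they hold up to $m$, and that (iii) holds before $m$.

If counter $i$ rises, then $F_i$ subtracts at least $2Kv_m$ from a register holding at most $1.1Kv_m$. The register's reading is at most $-0.9Kv_m$, and it emits nothing. If the counter falls, both flags emit nothing. The register then emits its value and is multiplied by $K^2$. This emission lies in $[0.9,1.1]v_m$ if the counter reaches zero, and is at most $1.1v_m/K$ otherwise. In particular, the pacemakers together add between $0.87v_m$ and $1.14v_m$ to every gate.

Consider the gates in order. Each input with Boolean value $1$ subtracts between $2.3v_m$ and $3.8v_m$. Three other contributions remain. The value left after the gate's previous turn is at most $4fv_{m-1}$ in absolute value. Registers whose counters have not reached zero contribute at most $4fv_m/K$. The error of the run is at most $E2^m$. These total less than $0.05v_m$, which gives (iii).

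A flag's reading in sweep $m+1$ consists of the contribution of exactly one of its two gates, a remainder of at most $3v_{m-1}$, and an error of at most $E2^m$. This gives (ii) for $m+1$.

It remains to check that errors do not accumulate in the registers. The flags $F_i$ and $F_i'$ have the same incoming entries and the same diagonal entry. So the absolute difference $\delta_m$ of their readings satisfies $\delta_0=0$ and
\[
\delta_{m+1}\le2.03\,\delta_m+2E2^m,
\]
whence $\delta_m\le3E3^m$. Their entries into $U_i$ are exactly opposite, so $F_i'$ restores what $F_i$ removed, up to $3.1K^2\delta_m$. The relative error of the register therefore grows by at most $11K^2E3^m/\bar z_i^{m+1}$ between sweeps $m$ and $m+1$. By \eqref{ideal}, these amounts sum to at most $11EK^{2x+4}/\Lambda<0.1$. This gives (i) for $m+1$.

Parts (a)--(c) follow from (i)--(iii), from \eqref{ideal}, and from the bound on the reading of a register whose counter rises.
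\end{proof}

Any finite run extends to an infinite one, so (a) and (b) also hold for finite runs.

\subsection{Survival}

One difficulty remains. The network needs many pairs of units that do not affect each other, but Lemma~\ref{lem:couple} does not allow $\gamma_{lk}=\gamma_{kl}=1$. We shall represent each unit by two optional types whose unwanted effects cancel.

\begin{thm}\label{thm:game}
For every $\eta>0$ there is an admissible game, with all entries within $\eta$ of $1$, and an algorithm that maps each integer $x\ge0$ to odd positive integers $\pi_1,\dots,\pi_n$, with the following property. If each $p_{i0}$ is within a factor of $2$ of $\pi_i/\sum_j\pi_j$, then:
\begin{itemize}
\item[(a)] $\limsup_tp_{1t}=1$ if $R_x$ is infinite;
\item[(b)] $p_{1t}\to0$ if $R_x$ is finite;
\item[(c)] $p_{1t}>1/2$ for some $t$ if, and only if, $R_x$ is nonempty.
\end{itemize}
\end{thm}

\begin{proof}
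\emph{The game.} Let $\mathbf W^*$ be the network of Lemma~\ref{lem:net}, with $d$ units. We apply Lemma~\ref{lem:couple} with $r=2d$, labeling the triples $(a,b,s)$ by $1,1',2,2',\dots,d,d'$, in this order.

All unprimed triples use one small rational $\alpha>0$ with $\nu(1-\alpha)=2$. Write $e=\ln(1+\alpha)$ and $c=-\ln(1-\alpha)$. Triple $k'$ uses a rational $\alpha_{k'}>0$ with $\nu(1-\alpha_{k'})=3$. Then $\nu(1+\alpha)=\nu(1+\alpha_{k'})=1$. By density, we may choose the $\alpha_{k'}$ and a copy $\mathbf W$ of $\mathbf W^*$ so that
\[
W_{kk}=c_{k'}/e-1,
\]
and so that, for $l\ne k$, the number $\exp(eW_{lk})$ is rational with $\nu=0$. Since $c_{k'}\ge1.99e$, we have $e_{k'}>c$ when $\alpha$ is small.

Choose $\omega>0$ such that $\exp\omega$ is rational with $\nu=1$ and $(1+2\omega/e)^d\le2$. Put $\omega_{lk}=\omega$ for $l>k$, and $\omega_{lk}=-\omega$ for $l<k$. Within a unit, set
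\[
\ln\gamma_{k'k}=e_{k'}-e,\qquad\ln\gamma_{kk'}=c_{k'}-c.
\]
Between different units, set
\begin{align*}
\ln\gamma_{lk}&=eW_{lk}-\omega_{lk},&\ln\gamma_{lk'}&=\omega_{lk},\\
\ln\gamma_{l'k}&=eW_{lk}+\omega_{lk},&\ln\gamma_{l'k'}&=-\omega_{lk}.
\end{align*}
Then $\nu(\gamma_{k'k})=0$ and $\nu(\gamma_{kk'})=-1$. For two triples in different units, $\nu$ is $1$ in one direction and $-1$ in the other. As $\alpha\to0$, all $\alpha_{k'}$ tend to $0$ and all $\gamma$'s tend to $1$. So Lemma~\ref{lem:couple} applies for small $\alpha$. We take $\Gamma=K$, and let type $1$ be $s_o$.

\emph{One lap.} Write $z_k=D_k/e$ and $\Delta_k=D_{k'}-D_k$, and consider the consecutive updates $k$ and $k'$ in \eqref{leads}. At its turn, triple $k'$ has lead $X+\Delta_k$, where
\[
X=D_k+(e_{k'}-e)y_k,\qquad\max\{X,0\}=e_{k'}y_k.
\]
Hence $y_{k'}-y_k=\vartheta\Delta_k/e_{k'}$ for some $\vartheta\in[0,1]$. Together, the two updates make the following changes, for $l\ne k$:
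\begin{align*}
D_k&\to D_k+eW_{kk}y_k+(c_{k'}-c)(y_{k'}-y_k),\\
D_l&\to D_l+eW_{lk}y_k+\omega_{lk}(y_{k'}-y_k),\\
\Delta_k&\to\Delta_k-(e_{k'}-c)(y_{k'}-y_k),\\
\Delta_l&\to\Delta_l-2\omega_{lk}(y_{k'}-y_k).
\end{align*}
The third line does not increase $|\Delta_k|$, and the fourth increases $\|\boldsymbol\Delta\|$ by a factor of at most $1+2\omega/e$. A whole lap thus at most doubles $\|\boldsymbol\Delta\|$.

The updates are Lipschitz, so the lap takes $\mathbf z$ to $\Phi(\mathbf z)+O(\|\boldsymbol\Delta\|)$. Likewise, the lead of triple $k$ at its turn is $e$ times the reading of unit $k$, up to $O(\|\boldsymbol\Delta\|)$. Moreover, $X$ has the sign of $D_k$, and $|X|\ge|D_k|$. If a reading is much larger than $\|\boldsymbol\Delta\|$ in absolute value, both leads therefore have its sign, and at least $e/2$ times its absolute value.

\emph{The orbit.} Let $B,C,H$ and $\kappa$ be the constants of Lemmas~\ref{lem:shadow} and~\ref{lem:lap}. We choose large integers $E$, $\lambda$ and $\Omega_0$, in this order, depending only on the game. Let $\Lambda$ be as in Lemma~\ref{lem:net}. The cone $\mathcal C$ has interior points, so it contains a rational vector of size $1$. Define $\ell^0$ by taking $\Omega_0\Lambda$ times this vector as its clock coordinates, with $\mathbf z^0=\Lambda\boldsymbol\zeta(x)$ and $\boldsymbol\Delta^0=\mathbf 0$.

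Suppose that $\|\mathbf L_0-\ell^0\|\le B$. We construct times $0=t_0<t_1<\cdots$ and vectors $\ell^m$ such that:
\begin{itemize}
\item $\|\mathbf L_{t_m}-\ell^m\|\le B$;
\item the clock coordinates of $\ell^m$ lie in $\mathcal C$ and have size at least $\Omega_0\Lambda K^m$;
\item $\|\boldsymbol\Delta^m\|\le6C(2^m-1)$;
\item $\mathbf z^0,\dots,\mathbf z^m$ is a run of tolerance $E$.
\end{itemize}

Assume these for $m$. By Lemma~\ref{lem:net}(a), the leads are $O(\Lambda K^m)$, and so are at most $\kappa$ times the size if $\Omega_0$ is large. By Lemma~\ref{lem:net}(b), the readings are much larger than $\|\boldsymbol\Delta^m\|$ if $\lambda$ is large. Lemma~\ref{lem:lap} therefore gives a procession from $\ell^m$ whose margin is at least
\[
H_m=e\lambda4^m/2\ge H.
\]
Type $1$ reigns in it exactly when unit $o$ has a positive reading in sweep $m$.

By Lemma~\ref{lem:shadow}, the orbit stays within $C$ of this procession until a time $t_{m+1}$. Let $\ell^{m+1}$ be $\mathbf L_{t_{m+1}}$, with the two coordinates of the last hand-over set to zero. It is within $B$ of $\mathbf L_{t_{m+1}}$, and within $C$ of the end of the procession. The second property follows from the last assertion of Lemma~\ref{lem:lap}. Each lead involves three depths, so $\|\boldsymbol\Delta^{m+1}\|\le2\|\boldsymbol\Delta^m\|+6C$, which gives the third. Finally, $\|\mathbf z^{m+1}-\Phi(\mathbf z^m)\|=O(2^m)$, with a constant that depends only on the game. This fixes $E$ and completes the induction.

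If type $1$ does not reign in lap $m$, its depth is at least $H_m-C$ throughout $[t_m,t_{m+1}]$. If it does reign, then near the middle of its reign every other type has depth at least $H_m/2-O(1)$. Since $H_m\to\infty$, and $H_0$ is as large as we please, statements (a)--(c) follow from Lemma~\ref{lem:net}(c).

\emph{The algorithm.} The numbers $e$ and $K$ are computable reals, and the other constants in $\ell^0$ are fixed rationals. So $\ell^0$ can be computed from $x$ to any accuracy. For a large integer $Z$, compute odd integers $\pi_i$ within a factor of $2$ of $Z\exp(-\ell_i^0)$. For large $\lambda$ we have $2\le\sum_i\exp(-\ell_i^0)\le3$. Every initial state allowed in the theorem then satisfies $\|\mathbf L_0-\ell^0\|\le\ln24<B$.
\end{proof}

Multiplying $\mathbf G$ by a common denominator gives positive integer payoffs, with no two opposite entries equal, which produce this game at $\theta=1$. Apart from the number of types, these are the assumptions of the mutation-free analysis in Ref.~\cite{veller}.

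\section{The case of a tournament}\label{sec:tour}

We now remove the numerical data from both the game and the initial state. We do so by replacing each type with a block of types, a device that is also used for voting trees in Ref.~\cite{fischer}. Recall that the set $\{x:R_x\text{ is infinite}\}$ is $\Pi^0_2$-complete; in particular, neither it nor its complement is recursively enumerable \cite{soare}.

\begin{thm}\label{thm:main}
Fix a rational $q\in(1/2,1]$ with odd denominator. There is an algorithm that maps each integer $x\ge0$ to a tournament $\mathcal T_x$ and a type $i_x$ such that
\[
i_x\in S_q(\mathcal T_x)\iff R_x\text{ is infinite}.
\]
Hence membership in $S_q(\mathcal T)$ is $\Pi_2^0$-hard, and no algorithm decides it.
\end{thm}

\begin{proof}
Take the game $\mathbf G$ and the integers $\pi_i$ of Thm.~\ref{thm:game}, with $\eta=2q-1$. For $i\ne j$, put
\[
f_{ij}=\frac{g_{ij}/2-(1-q)}{2q-1}.
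\]
Then $f_{ij}\in[0,1]$ and $f_{ij}+f_{ji}=1$. The numbers $g_{ij}/2$ and $q$ have odd denominators, and $\nu(2q-1)=0$. So the $f_{ij}$ have an odd common denominator $h$.

Replace type $i$ by a block $\mathcal B_i$, a copy of the integers modulo $h\pi_i$. Within the block, let $w$ beat $w+1,\dots,w+(h\pi_i-1)/2$. This defines a tournament on the block because $h\pi_i$ is odd. For $i<j$, let $w\in\mathcal B_i$ beat $w'\in\mathcal B_j$ if the residue of $w-w'$ modulo $h$ lies in $\{0,\dots,hf_{ij}-1\}$, and let $w'$ beat $w$ otherwise. Call the resulting tournament $\mathcal T_x$.

For all $j\ne i$, every member of $\mathcal B_i$ beats a fraction $f_{ij}$ of $\mathcal B_j$. In the game defined by $\mathcal T_x$ and $q$, its average entry against that block is therefore
\[
2qf_{ij}+2(1-q)(1-f_{ij})=g_{ij}.
\]
Its average entry against its own block, itself included, is $1$.

Start from the uniform state. By induction on $t$, each member of $\mathcal B_i$ has frequency $p_{it}/(h\pi_i)$, where $\mathbf p_t$ is the orbit of $\mathbf G$ with $p_{i0}=\pi_i/\sum_j\pi_j$. Let $i_x$ be any member of $\mathcal B_1$, and apply Thm.~\ref{thm:game}(a,b).
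\end{proof}

\section{Conclusions}\label{sec:conc}

\subsection{Review}

We asked which types survive under purely competitive dynamics when there are many types and no mutations. For a given tournament, sufficiently weak selection leaves exactly the bipartisan set. For a given rational winning probability above $1/2$ with odd denominator, the survivors from the uniform state cannot be computed from the tournament. This includes winning probabilities arbitrarily close to $1/2$, so the order in which the tournament and the strength of selection are chosen is essential.

It also includes $\theta=\infty$. In that case the rule $S_1$ is defined by an ordinary knock-out competition with random entrants and has no parameters, yet it is a tournament solution that no algorithm computes.

\subsection{Possibilities for future study}

First, our games are large, and we have not tried to minimize the number of types. It would be of interest to know for how many types survival remains decidable as a function of rational payoffs and initial frequencies.

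Second, the odd denominator is used to reconcile the exact relation \eqref{prod} with the absence of ties. Our proof does not cover, for instance, $q=3/4$.

Third, Thm.~\ref{thm:game} tolerates changes in the initial state, but its proof uses exact relations among the payoffs. The proof of Thm.~\ref{thm:main} also uses the exact equality of frequencies within each block. We do not know what happens for generic payoffs, or for a tournament with a generic initial state.

Finally, a positive mutation rate bounds all depths, and so removes the unbounded memory on which our construction relies. Whether the long-run behavior is then predictable for every number of types remains open.

\end{document}
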